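# Learning-Augmented Facility Location under Ex-Ante $L_p$-Norm Social Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strategyproof (SP) mechanisms that locate one facility on the line using a prediction of the optimal location. Let $1<p<\infty$ and $q=p/(p-1)$. For the $L_p$-norm social cost, Chan, Lin, and Wang showed that the best deterministic $\beta$-robust mechanism has consistency $1+\Theta(\beta^{-q})$. We ask what lotteries can achieve when they are evaluated *ex ante*, by the $L_p$-norm of the agents' expected costs. We prove that the optimal consistency becomes $1+\Theta(\beta^{-pq})$, so the loss is raised to its $p$-th power. The upper bound comes from a new group strategyproof mechanism that caps extreme reports until their weighted average equals the prediction. No universally SP mechanism improves on the deterministic order. We also determine the price of this gain *ex post*, that is, in expected realized social cost. For $p<(3+\sqrt5)/2$, one mechanism has the optimal ex-ante order and keeps the deterministic order ex post. For larger $p$ this is impossible, and we give matching bounds on the trade-off among the three guarantees.

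## 1 Introduction

Facility location is a basic model of mechanism design without money [11, 12]. Agents report points on a line, a planner selects one point, and each agent pays her distance to it. The planner wants a small aggregate cost, but the rule that minimizes this cost usually rewards false reports. One therefore looks for strategyproof (SP) rules that are approximately optimal. When the aggregate is the $L_p$-norm of the distances, the best deterministic ratio is $2^{1-1/p}$ [8].

**Facility Location with Predictions.** A planner who holds a prediction of the optimal location can do better [1, 13]. A mechanism then has two ratios: its *consistency*, which applies to correct predictions, and its *robustness*, which applies to all predictions. Chan, Lin, and Wang [6] determined the deterministic trade-off for $1<p<\infty$. With $q=p/(p-1)$, their optimal pairs of consistency $\alpha$ and robustness $\beta$ satisfy
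$$(\alpha^q-1)(\beta^q-1)=1 .$$
Thus the *loss* $\alpha-1$ has order $\beta^{-q}$ as $\beta$ grows. The guarantees of their randomized mechanism have the same order.

**Ex-Ante Evaluation.** In [6], a lottery is evaluated by the expected norm of the realized distances. The authors point out that this *ex-post* objective differs from the norm of the expected distances, and they do not pursue the latter. Yet expected distances are what the agents minimize in the definition of strategyproofness. They are also the agents' long-run average costs when the location is drawn repeatedly, as for a rotating meeting place.

At both ends of the range of $p$, this *ex-ante* objective can be optimized exactly without a prediction: by the median for $p=1$, and by a coin flip between the extreme reports for $p=\infty$ [4]. This leads to our question about the intermediate values.

> *How much more is a prediction worth when lotteries are evaluated ex ante, and must the gain be paid for ex post?*

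### 1.1 Our Contributions

Let $p_0=(3+\sqrt5)/2\approx2.618$. Table 1 summarizes the results. Asymptotic notation hides constants that depend only on $p$.

| Mechanisms | Objective | Smallest loss | Reference |
|---|---|---|---|
| Deterministic SP | either | $\Theta(\beta^{-q})$ | [6] |
| Universally SP | ex ante | $\Theta(\beta^{-q})$ | Theorem 3, [6] |
| Randomized SP | ex ante | $\Theta(\beta^{-pq})$ | Theorems 1, 2 |
| SP with ex-ante loss $O(\beta^{-pq})$, $p<p_0$ | ex post | $\Theta(\beta^{-q})$ | Theorems 4, 5 |
| SP with ex-ante loss $O(\beta^{-pq})$, $p>p_0$ | ex post | $\Theta(\beta^{-1/(p-2)})$ | Theorems 4, 5 |

Table 1: Loss under a correct prediction at robustness $\beta\to\infty$. Our upper bounds provide ex-post robustness, and our lower bounds assume only ex-ante robustness.

**Ex-Ante Cost: Tight Trade-off.** We give a group strategyproof mechanism with ex-ante loss $O(\beta^{-pq})$ (Theorem 1), and show that no SP mechanism has a better order (Theorem 2). Equivalently, the robustness needed for consistency $1+u$ drops from $\Theta(u^{-(p-1)/p})$ to $\Theta(u^{-(p-1)/p^2})$. The new exponent is at most $1/4$ for every $p$, and it tends to zero at both endpoints.

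The usual constructions cannot give this improvement. Theorem 3 confines to the deterministic order all universally SP mechanisms and all mixtures of the parameterized boomerang mechanisms of Feldman and Wilf [9]. These include the randomized mechanism of [6].

**Ex-Ante and Ex-Post Costs: A Threshold in $p$.** For $p<p_0$, the ex-ante gain costs only a constant factor in the ex-post loss. For $p>p_0$, any improvement over the deterministic order ex ante forces a worse order ex post, and we determine the resulting trade-off up to constants (Theorems 4 and 5). At the single value $p=p_0$, our ex-post bounds differ by a factor $\log\beta$.

### 1.2 Additional Related Work

**$L_p$-Norm Social Costs.** Feigenbaum et al. [8] studied general $p$ on the line, and Chan et al. [7] and Hastings [10] treated higher dimensions. For $p=2$, Feldman and Wilf [9] introduced the mechanism that returns a random report or the centroid with equal probability. They also proved that it remains SP when the reports are replaced by a fixed weighted collection of generalized medians. Our mechanism borrows this equal split between a random point and its mean. The new ingredient is a cap that depends on both the reports and the prediction, which their theorem does not cover.

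**Ex-Ante Objectives.** Barak and Talgam-Cohen [4] introduced ex-ante evaluation for the maximum cost and separated it from ex-post evaluation on the line and in the plane. Their results concern $p=\infty$ without predictions. We know of no earlier ex-ante analysis for $1<p<\infty$.

**Learning-Augmented Mechanisms.** Placing phantom points at the prediction is due to Agrawal et al. [1], and [6] analyzes this rule under $L_p$-norms. Randomized mechanisms with predictions are studied for the expected maximum cost in [2] and for the total cost in [3]. Our lower bounds use the standard step of moving one agent while holding the prediction fixed, as in [2, 6].

## 2 Preliminaries

Fix $p\in(1,\infty)$ and let $q=p/(p-1)$, so that $p+q=pq$ and $q-1=q/p=1/(p-1)$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

A profile is a vector $\mathbf x\in\mathbb R^n$. The social cost of a location $y$ is $\mathrm{SC}_p(\mathbf x,y)=(\sum_i|x_i-y|^p)^{1/p}$. It has a unique minimizer $y^*$, and its minimum is $\mathrm{OPT}(\mathbf x)$.

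A mechanism $f$ assigns to every finite profile and every prediction $\pi\in\mathbb R$ a random location $y$ with finite mean. An agent at $z$ has cost $\mathbb E|y-z|$. The two objectives are
$$\mathrm{SC}^{\rm ante}_p=\Big(\sum_i\big(\mathbb E|y-x_i|\big)^p\Big)^{1/p},\qquad \mathrm{SC}^{\rm post}_p=\mathbb E\,\mathrm{SC}_p(\mathbf x,y).$$
The inequalities of Jensen and Minkowski give
$$\mathrm{OPT}(\mathbf x)\le \mathrm{SC}_p(\mathbf x,\mathbb Ey)\le \mathrm{SC}^{\rm ante}_p\le \mathrm{SC}^{\rm post}_p .\tag{1}$$
Hence both objectives have optimum $\mathrm{OPT}(\mathbf x)$, and they agree on deterministic mechanisms.

A mechanism is *SP* if, for every prediction, no agent can lower her cost by changing her report. It is *group strategyproof* (GSP) if no coalition can strictly lower the costs of all its members. It is *universally SP* if, for each $n$ and $\pi$, it draws a deterministic SP mechanism independently of the reports.

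A mechanism is *ex-ante $\alpha$-consistent* if $\mathrm{SC}^{\rm ante}_p\le\alpha\,\mathrm{OPT}$ on all profiles of all sizes whenever $\pi=y^*$. It is *ex-ante $\beta$-robust* if $\mathrm{SC}^{\rm ante}_p\le\beta\,\mathrm{OPT}$ for all profiles and predictions. The ex-post notions are defined in the same way, and by (1) they imply the ex-ante ones.

## 3 Ex-Ante Social Cost

We present the mechanism in Section 3.1, lower bounds in Section 3.2, and a guarantee for inexact predictions in Section 3.3.

### 3.1 Upper Bound

For $s\in(0,1]$, let $Q(s)$ be the $\lceil sn\rceil$-th largest report. The function $Q$ is nonincreasing, and integrating over $s$ is the same as averaging over the agents.

The mechanism has two parameters: a number $\varepsilon\in(0,\frac14]$ and the distribution of a random rank $S\in(0,\varepsilon]$. Let $h=Q(\varepsilon)$, and let $\ell$ be the $\lceil\varepsilon n\rceil$-th smallest report. Then $\ell\le h$.

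Define the *capping rule* $U(\mathbf x,\pi)$ as follows. Put $Y=Q(S)$. If $\mathbb EY\ge\pi$, choose a real cap $\tau$ with $\mathbb E\min\{Y,\tau\}=\pi$. Otherwise put $\tau=+\infty$. Let
$$Z=\min\{Y,\tau\},\qquad \mu=\mathbb EZ=\min\{\pi,\mathbb EY\}.$$
The rule returns $Z$ with probability $\frac12$ and $\mu$ with probability $\frac12$. The cap exists by continuity and satisfies $\tau\ge\pi$. All valid caps give the same $Z$ almost surely. The mirror image of the rule is $\bar U(\mathbf x,\pi)=-U(-\mathbf x,-\pi)$.

**Mechanism 1** (Capped Centroid). *If $\ell\le\pi\le h$, return $\pi$. If $\pi>h$, run $U$. If $\pi<\ell$, run $\bar U$.*

If $S=\varepsilon$ always, the mechanism projects $\pi$ onto $[\ell,h]$. Up to rounding, this is the generalized median of [6] with phantom fraction $1-2\varepsilon$.

To see what a random rank adds, take $p=2$, with 99 agents at $-1$, one agent at $99$, and the correct prediction $\pi=0$. Let $\varepsilon=0.1$. The generalized median returns $-1$. If instead $S$ is uniform, the cap is $9$, and Mechanism 1 returns $-1,0,9$ with probabilities $0.45,0.5,0.05$. Every agent's expected cost equals her distance to the optimum. In general, when the mean of the lottery is optimal, only agents strictly inside its range pay extra. Our mechanism keeps their fraction below $\varepsilon$.

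Let $\rho=\max\{1,p-1\}$.

**Theorem 1.** *Mechanism 1 is GSP for every distribution of $S$. If $\Pr[S\le s]=(s/\varepsilon)^{1/\rho}$ on $[0,\varepsilon]$, then it is ex-ante $\alpha$-consistent and ex-post $\beta$-robust, where*
$$\alpha=\Big(1+(2^p-1)\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^{q}\Big)^{1/p},\qquad \beta=3+\rho^{1-2/p}\,\varepsilon^{-1/p}.$$
*In particular, $\alpha=1+O(\beta^{-pq})$.*

For $p=2$, the optimal deterministic mechanism with robustness $\varepsilon^{-1/2}$ has $\alpha^2-1=\varepsilon/(1-\varepsilon)$. Theorem 1 replaces this quantity by three times its square, while adding $3$ to the robustness.

We prove the theorem through three propositions. Proofs of the lemmas are in Appendix A.

#### Incentive Analysis

The cap can be eliminated from an agent's cost. Define
$$a(z)=\mathbb E(z-Y)^+,\qquad b(z)=\mathbb E(Y-z)^+=a(z)+\mathbb EY-z.$$

**Lemma 1.** *Under $U$, an agent at $z$ has cost*
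$$\max\big\{\,z-\pi,\ \ a(z),\ \ \min\{b(z),\ a(z)+\pi-z\}\,\big\}.$$
*In particular, her cost is nondecreasing in $a(z)$ and in $b(z)$.*

**Proposition 1.** *Mechanism 1 is GSP.*

*Proof.* Let $z_1\le z_2$ be the extreme true locations in a coalition, and use primes for quantities after its deviation. Every agent $i$ satisfies
$$\min\{x_i',z_1\}\le\min\{x_i,z_1\},\qquad \max\{x_i',z_2\}\ge\max\{x_i,z_2\}.\tag{2}$$
The same inequalities then hold for every order statistic. Hence $a'(z_1)\ge a(z_1)$ and $b'(z_2)\ge b(z_2)$. If $\mathbb EY'\ge\mathbb EY$, then also $b'(z_1)\ge b(z_1)$. Otherwise, $a'(z_2)\ge a(z_2)$. By Lemma 1, one of the two extreme members does not gain. Thus $U$ is GSP on all profiles, and so is $\bar U$.

When $\pi\le h$, the cap $\tau=\pi$ is valid and $U$ returns $\pi$. Mechanism 1 therefore agrees with $U$ whenever $\pi\ge\ell$, and with $\bar U$ whenever $\pi\le h$. Up to reflection, the only deviation not yet covered has $h<\pi<\ell'$.

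In that case $h'>h$, while (2) gives $\min\{h',z_1\}\le h$. Hence $z_1\le h$. The truthful output is always at least $h$, so the member at $z_1$ pays $\mu-z_1\le\pi-z_1$. After the deviation the output has mean at least $\pi$, so she pays at least $\pi-z_1$. □

#### Robustness Analysis

Section 4 needs other rank distributions, so we analyze a family of them. Call $(H,\sigma)$ *admissible* if $\sigma\in[0,\varepsilon]$ and $H$ is an absolutely continuous distribution function on $[0,\varepsilon]$ with
$$H(0)=0,\qquad H(s)\ge(s/\varepsilon)^{1/\rho}.$$
The associated rank is $S=\max\{S_0,\sigma\}$, where $S_0$ has distribution function $H$.

If $\mathrm{OPT}=0$, the mechanism returns the common location of the agents. Otherwise, since it commutes with translations and scalings, we may assume
$$y^*=0,\qquad \|Q\|_p^p=\int_0^1|Q(s)|^p\,ds=1.\tag{3}$$
A location $y$ then has ratio $\|Q-y\|_p\le1+|y|$.

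**Proposition 2.** *For admissible $(H,\sigma)$, Mechanism 1 is ex-post $(3+\|H'\|_q)$-robust.*

*Proof.* By (3) and the monotonicity of $Q$, we have $-2\le h\le\varepsilon^{-1/p}$. Symmetrically, $\ell\ge-\varepsilon^{-1/p}$. Hölder's inequality applied to $\int_0^\varepsilon H'=1$ gives $\varepsilon^{-1/p}\le\|H'\|_q$. This settles the case $\pi\in[\ell,h]$.

By symmetry it remains to treat $\pi>h$. Here $-2\le h\le Z\le Q(S_0)$, so
$$\mathbb E|y|\le\mathbb E|Z|\le2+\int_0^\varepsilon|Q|\,H'\le2+\|H'\|_q .\qquad\square$$

#### Consistency Analysis

The lower bound on $H$ is used through the following form of the classical Lorentz-space inclusion $L^{\rho,1}\subseteq L^\rho$.

**Lemma 2.** *Let $(H,\sigma)$ be admissible. Every bounded nonincreasing $g:(0,\varepsilon]\to[0,\infty)$ satisfies*
$$\int_0^\varepsilon g^{p-1}\le\varepsilon\,\big(\mathbb E\,g(S_0)\big)^{p-1}.$$

Assume (3) and $\pi=0$. If $0\in[\ell,h]$, the output is optimal, so by symmetry we assume $h=-d<0$. For $s\in(0,\varepsilon]$, write $Z(s)=\min\{Q(\max\{s,\sigma\}),\tau\}$, so that $Z=Z(S_0)$.

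Let $\theta$ be the larger of $\sigma$ and the fraction of agents strictly above $\tau$. Then $\theta\le\varepsilon$, the function $Z(\cdot)$ is constant on $(0,\theta]$, and it equals $Q$ on $(\theta,\varepsilon]$. Since $Z\ge-d$ and $\mathbb EZ\le0$,
$$\mathbb EZ^+\le d,\qquad \mathbb E|y|\le\mathbb E|Z|\le2d.\tag{4}$$

**Lemma 3.** *In this setting,*
$$d^{p-1}\le\frac{\varepsilon^{1/p}}{1-\varepsilon},\qquad d^{p-1}\le2\theta^{1/p}.$$
*In particular, $\theta>0$. Moreover, for all $t\ge0$,*
$$\int_0^1(|Q|+t)^p\le1+O\big(\theta^{1/p}t+t^p\big).\tag{5}$$

**Proposition 3.** *For admissible $(H,\sigma)$, Mechanism 1 is ex-ante $\big(1+O(\varepsilon^q+\sigma^{q-1})\big)$-consistent. If $\sigma=0$, it is ex-ante $\alpha$-consistent for the $\alpha$ of Theorem 1.*

*Proof.* Let $R$ be the ex-ante ratio on the profile above.

**Case 1: $\theta>\sigma$.** Some agent lies above $\tau$, so $\tau$ is finite and $\mu=0$. The output lies in $[-d,\tau]$ and has mean $0$. Agents with ranks $s\le\theta$ or $s>\varepsilon$ lie outside $(-d,\tau)$, and therefore pay exactly $|Q(s)|$.

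The cost $\mathbb E|y-z|$ is convex and 1-Lipschitz in $z$. It equals $d$ at $z=-d$, and it equals $\frac12\mathbb E|Z|\le d$ at $z=0$. It is thus at most $z^++d$ for $z\ge-d$. The remaining agents are located at $Z(s)$, so
$$R^p-1\le\int_0^\varepsilon\Big[(Z(s)^++d)^p-(Z(s)^+)^p\Big]ds=\int_0^d p\int_0^\varepsilon(Z(s)^++t)^{p-1}\,ds\,dt .$$
By Lemma 2 and (4), the inner integral is at most $\varepsilon(d+t)^{p-1}$. Lemma 3 now gives
$$R^p-1\le(2^p-1)\,\varepsilon d^p\le(2^p-1)\Big(\frac\varepsilon{1-\varepsilon}\Big)^q.$$

**Case 2: $\theta=\sigma$.** By Lemma 3, this cannot happen when $\sigma=0$. By (4), an agent at $z$ pays at most $|z|+2d$. Lemma 3 gives $R^p-1=O(\sigma^{1/p}d+d^p)=O(\sigma^{q-1})$. □

*Proof of Theorem 1.* Take $\sigma=0$ and $H(s)=(s/\varepsilon)^{1/\rho}$. Direct integration gives $\|H'\|_q=\rho^{1-2/p}\varepsilon^{-1/p}$. Apply Propositions 1–3. □

### 3.2 Lower Bound

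A single agent at the predicted point is enough to make the order in Theorem 1 unavoidable.

**Theorem 2.** *Every SP mechanism that is ex-ante $\alpha$-consistent and ex-ante $\beta$-robust satisfies $\alpha^p-1\ge(8\beta)^{-pq}$.*

*Proof.* Let $k=\lceil2(2\beta)^p\rceil$ and $\pi=0$. Place $k$ agents at $-1$, one at $0$, and one at $k^{q-1}$. With or without the middle agent, the optimum is $0$ and $\mathrm{OPT}^p=k+k^q\le2k^q$. By (1), the other agents contribute at least $\mathrm{OPT}^p$ to $(\mathrm{SC}_p^{\rm ante})^p$. Consistency therefore gives
$$(\mathbb E|y|)^p\le2k^q(\alpha^p-1).$$

Move the rightmost agent to $0$, and let $y'$ be the new output. Since she could report her old location, SP gives $\mathbb E|y'|\le\mathbb E|y|$. The new optimal cost is at most $2^{1/p}$, so robustness gives $k^{1/p}\,\mathbb E|y'+1|\le2^{1/p}\beta$. Hence $\mathbb E|y'+1|\le\frac12$, and so $\mathbb E|y|\ge\frac12$. Using $k\le4(2\beta)^p$,
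$$\alpha^p-1\ge2^{-p-1}k^{-q}\ge4^{-p-q}(2\beta)^{-pq}=(8\beta)^{-pq}.\qquad\square$$

We next show that the standard randomized mechanisms stay at the deterministic order. Call $f$ a *boomerang mixture* if it has the following form for each $n$ and $\pi$. Independently of the reports, it draws a distribution $\Lambda$ over deterministic SP mechanisms, and then draws $g\sim\Lambda$. It returns $g(\mathbf x)$ or $\mathbb E[g(\mathbf x)\mid\Lambda]$, each with probability $\frac12$. This class contains all fixed mixtures of the parameterized boomerang mechanisms of [9]. Taking each $\Lambda$ to be a point mass gives all universally SP mechanisms.

**Theorem 3.** *If a boomerang mixture, in particular a universally SP mechanism, is ex-ante $(1+u)$-consistent and ex-ante $\beta$-robust, then $u=\Omega(\beta^{-q})$.*

The proof is in Appendix A. It uses the next lemma, which says that an accurate and robust mechanism must sometimes overshoot a correct prediction. Let $\mathbf x^k$ be the profile with $k$ agents at $-1$ and one agent at $D=k^{q-1}$. Its optimum is $0$.

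**Lemma 4.** *There is $c_0\in(0,1]$, depending only on $p$, with the following property. Let $f$ be SP, ex-ante $(1+u)$-consistent, and ex-ante $\beta$-robust. Suppose that $k\ge(8\beta)^p$ and $uD\le c_0$. Then $y\sim f(\mathbf x^k,0)$ satisfies*
$$\mathbb E(y-z)^+\ge\tfrac14,\qquad\text{where } z=\frac{k^{1/p}}{8\beta}\ge1 .$$

### 3.3 Intermediate Prediction Quality

The error-dependent guarantee of [6] carries over with the improved consistency. For $\mathrm{OPT}>0$, let $\eta=n^{1/p}|\pi-y^*|/\mathrm{OPT}$.

**Corollary 1.** *With the parameters of Theorem 1, the ex-ante ratio of Mechanism 1 is at most $\min\{\alpha+\eta,\beta\}$.*

*Proof.* The expression in Lemma 1 is 1-Lipschitz in $\pi$. Mechanism 1 agrees with $U$ for $\pi\ge\ell$ and with $\bar U$ for $\pi\le h$, and these half-lines intersect. So each agent's cost is 1-Lipschitz in $\pi$ on all of $\mathbb R$. Compare with the prediction $y^*$ and apply Minkowski's inequality. The bound $\beta$ is the robustness guarantee. □

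## 4 Simultaneous Ex-Ante and Ex-Post Guarantees

The ex-post objective penalizes the overshoots required by Lemma 4. We now determine how much they cost. Let
$$\nu=\frac{(p-1)^2}{p}-1,$$
which has the sign of $p-p_0$. For $\beta\ge1$ and $0<u\le\beta^{-q}$, define
$$V(\beta,u)=\begin{cases}\beta^{-q},&p\le p_0,\\[2pt] \min\{\beta^{1-p}u^{-\nu},\ \beta^{-1/(p-2)}\},&p>p_0.\end{cases}$$
For the proofs, put $w=\beta^{-q}$ if $p\le p_0$, and $w=\max\{u,\beta^{-p/(p-2)}\}$ otherwise. The identities $q\nu=p-1-q$ and $\nu+\frac1p=\frac{(p-1)(p-2)}p$ give
$$u\le w\le\beta^{-q},\qquad V(\beta,u)=\beta^{1-p}w^{-\nu}\le w^{1/p}.\tag{6}$$
The last inequality is an equality when $p>p_0$ and $w=\beta^{-p/(p-2)}$.

### 4.1 Upper Bound

**Theorem 4.** *Let $\beta\ge4$ and $\beta^{-pq}\le u\le\beta^{-q}$. If $p\ne p_0$, then Mechanism 1 with suitable parameters is simultaneously*

- *ex-post $O(\beta)$-robust,*
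- *ex-ante $(1+O(u))$-consistent, and*
- *ex-post $(1+O(V(\beta,u)))$-consistent.*

*For $p=p_0$, the same holds with ex-post consistency $1+O(\beta^{-q}\log\beta)$.*

We first bound the ex-post loss for a general rank distribution.

**Proposition 4.** *For admissible $(H,\sigma)$, Mechanism 1 is ex-post $(1+O(E))$-consistent, where*
$$E=\sup_{\sigma\le\theta\le\varepsilon,\ \theta>0}\ \min\big\{\theta^{q-1}H(\theta)^{1-p},\ \theta^{(q-1)/p}\big\}.$$

*Proof.* Use the setting of Lemma 3. By (4), the loss is at most $\mathbb E|y|\le2d=O(\theta^{(q-1)/p})$.

For the other bound, $Z(\cdot)^+$ takes its maximum value throughout $(0,\theta]$. By (4), this value is at most $d/H(\theta)$. Therefore
$$\mathbb E|y|^p\le\mathbb E|Z|^p\le d^p+\big(d/H(\theta)\big)^{p-1}\,\mathbb EZ^+\le2d^pH(\theta)^{1-p}.$$
Since $\|Q-y\|_p\ge1$, Lemma 3 yields
$$\mathbb E\|Q-y\|_p-1\le\mathbb E\|Q-y\|_p^p-1=O\big(\theta^{1/p}d+d^pH(\theta)^{1-p}\big)=O\big(\theta^{q-1}H(\theta)^{1-p}\big).\qquad\square$$

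*Proof of Theorem 4.* Set $\varepsilon=\beta^{-p}$ and $\gamma=(p-1)^{-2}$. The first term in $E$ is constant when $H(s)$ is proportional to $s^\gamma$. The derivative of $s^\gamma$ lies in $L^q$ near $0$ exactly when $\gamma>1/p$, that is, when $p<p_0$. This gives three cases.

**Case 1: $p<p_0$.** Take $\sigma=0$ and $H(s)=(s/\varepsilon)^{1/\rho^2}$, which is admissible. The exponent $1/\rho^2=\min\{1,\gamma\}$ exceeds $1/p$, so $\|H'\|_q=O(\varepsilon^{-1/p})=O(\beta)$. The ex-ante loss is $O(\varepsilon^q)=O(u)$. Finally, $H(\theta)^{p-1}\ge(\theta/\varepsilon)^{q-1}$, so $E\le\varepsilon^{q-1}=\beta^{-q}$.

**Case 2: $p>p_0$.** Take $\sigma=u^{p-1}$ and $s_0=w^{p-1}$, so that $\sigma\le s_0\le\varepsilon$. Let
$$K(s)=\Big(\frac{s_0}\varepsilon\Big)^{1/p}\min\Big\{\frac s{s_0},\Big(\frac s{s_0}\Big)^\gamma\Big\},\qquad H(s)=\max\big\{(s/\varepsilon)^{1/\rho},K(s)\big\}.$$
This pair is admissible because $K(\varepsilon)=(s_0/\varepsilon)^{1/p-\gamma}\le1$. We have
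$$\|K'\|_q^q=\beta^q\Big(1+\gamma^q\int_1^{\varepsilon/s_0}t^{-(1-\gamma)q}\,dt\Big).\tag{7}$$
The integral is $O(1)$ since $(1-\gamma)q>1$. Thus $\|H'\|_q\le\rho^{1-2/p}\beta+\|K'\|_q=O(\beta)$. The ex-ante loss is $O(\varepsilon^q+\sigma^{q-1})=O(u)$.

For $\theta\ge s_0$,
$$\theta^{q-1}K(\theta)^{1-p}=s_0^{q-1}(s_0/\varepsilon)^{-1/q}=\beta^{1-p}w^{-\nu}.\tag{8}$$
If $\sigma\le\theta<s_0$, then $u<w$. In that event $w=\beta^{-p/(p-2)}$, and $\theta^{(q-1)/p}\le w^{1/p}=V(\beta,u)$. Together with (6), these bounds give $E\le V(\beta,u)$.

**Case 3: $p=p_0$.** Here $\gamma=1/p$, $\nu=0$, and $p-1=q$. Use the construction of Case 2 with $\sigma=s_0=u^{p-1}$, and multiply $K$ by $\lambda=(\ln\beta)^{-1/q}\le1$. The integral in (7) equals $\ln(\varepsilon/s_0)=O(\ln\beta)$, so again $\|H'\|_q=O(\beta)$. The ex-ante loss is $O(u)$. The calculation in (8) gives $E\le\lambda^{1-p}\beta^{1-p}=\beta^{-q}\ln\beta$.

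In every case, Propositions 2–4 complete the proof. □

### 4.2 Lower Bound

**Theorem 5.** *There is $c\in(0,1]$, depending only on $p$, such that the following holds. Suppose that an SP mechanism is ex-ante $\beta$-robust and ex-ante $(1+u)$-consistent, where $0<u\le c\beta^{-q}$. If it is ex-post $(1+v)$-consistent, then $v=\Omega(V(\beta,u))$.*

The proof, in Appendix B, applies Lemma 4 with the number of agents that makes the overshoot most expensive.

As an example, let $p=4$. Deterministic mechanisms achieve loss $\Theta(\beta^{-4/3})$ under both objectives. Reducing the ex-ante loss to order $\beta^{-2}$ already raises the best ex-post loss to $\Theta(\beta^{-1/2})$. From there, the ex-ante loss can be reduced to its optimal order $\beta^{-16/3}$ with no further change in the ex-post order.

## 5 Conclusions

At a given robustness, evaluating lotteries ex ante raises the optimal loss from $\Theta(\beta^{-q})$ to its $p$-th power. A group strategyproof mechanism attains this order, while universally SP mechanisms do not. The gain is compatible with the deterministic ex-post order for $p<(3+\sqrt5)/2$ and incompatible with it for larger $p$.

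Our bounds are tight in order, but we have not determined the leading constants, and a logarithmic gap in the ex-post loss remains at the threshold itself. The analysis also uses a special property of the line: an agent outside the range of a lottery cares only about its mean. It is open how much of the ex-ante gain survives in the plane.

## References

[1] Priyank Agrawal, Eric Balkanski, Vasilis Gkatzelis, Tingting Ou, and Xizhi Tan. Learning-augmented mechanism design: leveraging predictions for facility location. In *EC*, pages 497–528, 2022.

[2] Eric Balkanski, Vasilis Gkatzelis, and Golnoosh Shahkarami. Randomized strategic facility location with predictions. In *NeurIPS*, 2024.

[3] Zohar Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.

[4] Zohar Barak and Inbal Talgam-Cohen. Ex-ante versus ex-post: Egalitarian facility location mechanism design. arXiv:2608.14499, 2026.

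[5] Kim C. Border and James S. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 50(1):153–170, 1983.

[6] Hau Chan, Jianan Lin, and Chenhao Wang. Learning-augmented mechanism design for facility location under $L_p$-norm social costs. In *NeurIPS*, 2026.

[7] Hau Chan, Jianan Lin, and Chenhao Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.

[8] Itai Feigenbaum, Jay Sethuraman, and Chun Ye. Approximately optimal mechanisms for strategyproof facility location: minimizing $L_p$ norm of costs. *Mathematics of Operations Research*, 42(2):434–447, 2017.

[9] Michal Feldman and Yoav Wilf. Strategyproof facility location and the least squares objective. In *EC*, pages 873–890, 2013. See also arXiv:1108.1762.

[10] Jabari Hastings. Strategic facility location with $p$-norm social costs. arXiv:2606.12187, 2026.

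[11] Hervé Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4):437–455, 1980.

[12] Ariel D. Procaccia and Moshe Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4):18:1–18:26, 2013.

[13] Chenyang Xu and Pinyan Lu. Mechanism design with predictions. In *IJCAI*, pages 571–577, 2022.

## A Omitted Proofs for Section 3

### Lemmas for Theorem 1

*Proof of Lemma 1.* Since $\mathbb E|Z-z|=2\,\mathbb E(z-Z)^++\mu-z$, the cost is
$$C=\tfrac12\mathbb E|Z-z|+\tfrac12|\mu-z|=\mathbb E(z-Z)^++(\mu-z)^+.$$
If $z\le\tau$, then $(z-Z)^+=(z-Y)^+$, so $C=a(z)+(\mu-z)^+$. Also $C\ge z-\mu\ge z-\pi$.

If $z>\tau$, then $\tau$ is finite and $\mu=\pi\le\tau$. Hence $(\mu-z)^+=0$ and $C=z-\pi$. Also $C\ge a(z)$, because $Z\le Y$.

In both cases $C=\max\{z-\pi,\ a(z)+(\mu-z)^+\}$. It remains to note that $a(z)+\mu-z=\min\{b(z),\,a(z)+\pi-z\}$. □

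*Proof of Lemma 2.* The set $\{g>t\}$ is an initial interval of $(0,\varepsilon]$. Let $m(t)$ be its length. Apply the power mean inequality, and then Minkowski's inequality to $g=\int_0^\infty\mathbf 1_{\{g>t\}}\,dt$. This gives
$$\Big(\frac1\varepsilon\int_0^\varepsilon g^{p-1}\Big)^{\frac1{p-1}}\le\Big(\frac1\varepsilon\int_0^\varepsilon g^{\rho}\Big)^{\frac1\rho}\le\int_0^\infty\Big(\frac{m(t)}\varepsilon\Big)^{\frac1\rho}dt\le\int_0^\infty H(m(t))\,dt=\mathbb E\,g(S_0).\qquad\square$$

*Proof of Lemma 3.* The first-order condition at $y^*=0$ says that
$$\int_0^1(Q^-)^{p-1}=\int_0^1(Q^+)^{p-1}.$$
Call this common value $I$. Since $Q\le-d$ on $[\varepsilon,1]$, we have $I\ge(1-\varepsilon)d^{p-1}$, and $Q^+$ vanishes on that interval. By Hölder's inequality and (3), $\int_0^s|Q|^{p-1}\le s^{1/p}$ for every $s$. Taking $s=\varepsilon$ proves the first bound.

Next, split the integral of $(Q^+)^{p-1}$ at $\theta$. Lemma 2 and (4) give
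$$I\le\theta^{1/p}+\int_0^\varepsilon(Z(s)^+)^{p-1}\,ds\le\theta^{1/p}+\varepsilon d^{p-1}.$$
Thus $(1-2\varepsilon)d^{p-1}\le\theta^{1/p}$. As $\varepsilon\le\frac14$, we obtain $d^{p-1}\le2\theta^{1/p}$ and $I\le2\theta^{1/p}$.

Finally, (5) follows by integrating
$$(|Q|+t)^p-|Q|^p\le p\,2^{p-1}\big(t|Q|^{p-1}+t^p\big)$$
and using $\int_0^1|Q|^{p-1}=2I$. □

### Proof of Theorem 3

*Proof of Lemma 4.* Let $\psi(y)=|1+y|^p-1-py$. This function is strictly convex, with minimum $\psi(0)=0$. On $\mathbf x^k$ we have $\mathrm{OPT}^p=k(1+D)\le2kD$. Convexity gives $|D-y|^p\ge D^p-pky$. Therefore, for every real $y$,
$$\Big(\frac{\mathrm{SC}_p(\mathbf x^k,y)}{\mathrm{OPT}}\Big)^p\ge1+\frac{\psi(y)}{2D}.\tag{9}$$

Put $c_0=2^{-p-1}\psi(-\frac14)$, which lies in $(0,1]$. The hypothesis $uD\le c_0$ implies $u\le1$. By (1), (9), and consistency,
$$\psi(\mathbb Ey)\le2D\big((1+u)^p-1\big)\le2^{p+1}uD\le\psi(-\tfrac14).$$
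Hence $\mathbb Ey\ge-\frac14$.

Move the agent at $D$ to $z$, keep the prediction, and let $y'$ be the new output. The new optimal cost is at most $1+z\le2z$. Robustness gives $\mathbb E|y'+1|\le2z\beta k^{-1/p}=\frac14$. By SP for the moved agent,
$$\mathbb E|y-z|\ge\mathbb E|y'-z|\ge z+\tfrac34.$$
It follows that $2\,\mathbb E(y-z)^+=\mathbb E|y-z|+\mathbb Ey-z\ge\frac12$. □

We use the following theorem of Border and Jordan [5]. Let $g:\mathbb R^n\to\mathbb R$ be a deterministic SP mechanism that is *unanimous*, meaning that $g(t,\dots,t)=t$ for all $t$. Then $g$ is *uncompromising*. In particular, if $x_i<g(\mathbf x)$ and $x_i'<g(\mathbf x)$, then $g(x_i',\mathbf x_{-i})=g(\mathbf x)$.

*Proof of Theorem 3.* Let $k$ be the least even integer that is at least $(8\beta)^p$, so that $D=\Theta(\beta^q)$. We may assume $uD\le c_0$, since otherwise the claim holds. Fix $n=k+1$ and $\pi=0$, and let $g$ be the deterministic mechanism drawn by the mixture. On every profile $\mathbf x$, the output $y$ satisfies
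$$\mathbb Ey^+\le\mathbb E\,g(\mathbf x)^+,\qquad \mathbb E|y-t|\ge\tfrac12\,\mathbb E|g(\mathbf x)-t|\quad\text{for all }t,\tag{10}$$
where the first inequality is Jensen's.

By robustness and (10), almost surely $g(r,\dots,r)=r$ for all rational $r$. For real $t$ and rational $r$, applying SP to one agent at a time gives
$$|g(t,\dots,t)-t|\le|g(r,\dots,r)-t|=|r-t|.$$
So $g$ is almost surely unanimous, and hence uncompromising.

Lemma 4 and (10) give $\mathbb E\,g(\mathbf x^k)^+\ge\frac14$. Form $\mathbf x'$ by moving half of the agents at $-1$ to $0$ and the other half to $-2^{q-1}$. Whenever $g(\mathbf x^k)>0$, these moves leave the output of $g$ unchanged. By (10), the output $y'$ on $\mathbf x'$ satisfies $\mathbb E|y'|\ge\frac18$.

With or without the agents at $0$, the optimum of $\mathbf x'$ is still $0$, and $\mathrm{OPT}^p=k(2^{q-1}+D)\le2kD$. By (1), the agents away from $0$ contribute at least $\mathrm{OPT}^p$ to $(\mathrm{SC}_p^{\rm ante})^p$. The agents at $0$ contribute at least $\frac k2\,8^{-p}$. Hence $(1+u)^p-1\ge8^{-p}/(4D)$, which gives $u=\Omega(\beta^{-q})$. □

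## B Omitted Proofs for Section 4

*Proof of Theorem 5.* Let $c=16^{-q}c_0$, and take
$$k=\Big\lceil\max\Big\{(8\beta)^p,\ \tfrac12(c_0/w)^{p-1}\Big\}\Big\rceil .$$
Then $D=k^{q-1}\le\max\{(16\beta)^q,\ c_0/w\}$. Since $u\le c\beta^{-q}$ and $u\le w$, we have $uD\le c_0$, so Lemma 4 applies. Since $\beta^q\le1/w$, we also have $D=\Theta(1/w)$.

The function $\psi(y)/y^p$ is continuous and positive on $[1,\infty)$ and tends to $1$. Hence $\psi(y)=\Omega(y^p)$ on that interval. Also, $(1+t)^{1/p}-1=\Omega(\min\{t,t^{1/p}\})$ for $t\ge0$. Let $z\ge1$ be as in Lemma 4. By (9), every $y\ge z$ satisfies
$$\frac{\mathrm{SC}_p(\mathbf x^k,y)}{\mathrm{OPT}}-1=\Omega\Big(\min\Big\{\frac{y^p}D,\frac y{D^{1/p}}\Big\}\Big)=\Omega\Big(y\cdot\min\Big\{\frac{z^{p-1}}D,\ D^{-1/p}\Big\}\Big).$$
The left side is nonnegative for all other $y$. Lemma 4 gives $\mathbb E[y\,\mathbf 1_{\{y\ge z\}}]\ge\frac14$, and we have $z^{p-1}/D=(8\beta)^{1-p}D^\nu$. Taking expectations and using (6),
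$$v=\Omega\big(\min\{\beta^{1-p}w^{-\nu},\ w^{1/p}\}\big)=\Omega\big(V(\beta,u)\big).\qquad\square$$
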